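# A Short Proof of the Tian–Liu–Wei Theorem With One Acceptance–Rejection Step

Claude

*Autonomous unpublished manuscript*

When an estimating function $S$ is not smooth, the distribution of its root may be approximated by sampling from a density proportional to $\exp(-S'S/2)$ on a shrinking neighborhood. Tian, Liu, and Wei justified this approximation for a consistent root when $S$ is locally linear and asymptotically standard normal at the true parameter. In this article we give a short proof of their theorem. The triangle inequality places the sampled density under a slightly widened normal curve, and an acceptance–rejection sampler built on that curve accepts its first proposal with probability tending to 1. No normalizing constant or tail integral has to be estimated. We make explicit one condition that the original proof uses tacitly: the neighborhood must cover the true parameter on the $n^{-1/2}$ scale. For convex neighborhoods, which include those of the original theorem, we show that this condition is also necessary.

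KEY WORDS: Bernstein–von Mises theorem; Coupling; Estimating function; Normal approximation; Quasi-posterior; Rejection sampling.

## 1. INTRODUCTION

Suppose that data $X$ of sample size $n$ are used to estimate $\theta_0\in\mathbb R^p$ through a $p$-dimensional, possibly discontinuous, estimating function $S_X(\theta)$. The function is standardized so that $S_X(\theta_0)$ converges in distribution to $Z\sim \mathrm N(0,I_p)$. Write $\hat\theta_X$ for a consistent root; that is,

$$\hat\theta_X=\theta_0+o_p(1),\qquad S_X(\hat\theta_X)=o_p(1). \tag{1}$$

Given $X=x$, Parzen, Wei, and Ying (1994) approximated the sampling distribution of the root by solving

$$S_x(\theta)\approx Z \tag{2}$$

for repeated draws of $Z$. Tian, Liu, and Wei (2007), hereafter TLW, instead drew a vector $\tilde\theta_x$ from the density proportional to

$$g_x(\theta)=\exp\{-\|S_x(\theta)\|^2/2\}\,I(\theta\in\Omega_x). \tag{3}$$

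Here $\Omega_x$ is a neighborhood of radius $c_n$ around a consistent pilot estimate $\theta_x^\dagger$, with $c_n\to0$ and $n^{1/2}c_n\to\infty$. Their Theorem A.1 makes two assertions under a local linearity condition. Conditionally on the data, $S_X(\tilde\theta_X)$ is asymptotically $\mathrm N(0,I_p)$, and $n^{1/2}(\tilde\theta_X-\hat\theta_X)$ has the same limiting distribution as $n^{1/2}(\hat\theta_X-\theta_0)$.

Results of this Bernstein–von Mises type are usually proved by approximating integrals. TLW expressed a conditional expectation as a ratio of two integrals and bounded each from above and below. Chernozhukov and Hong (2003) had treated general criterion functions by dividing the domain of integration into regions, and Belloni and Chernozhukov (2009) allowed the dimension to increase. The most economical existing method that we know of applies dominated convergence to the rescaled density and its normalizing constant; see Miller (2021).

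In this article we replace the approximation of integrals by a coupling. We construct $\tilde\theta_X$ so that, with probability tending to 1, it *equals* a vector that is exactly normal given the data. Both assertions follow at once. The construction also shows that $\tilde\theta_X$ can be taken to solve (2) up to $o_p(1)$. We use the assumptions of TLW and the coverage condition (7) below, which is implicit in their proof. We show that their conclusions fail whenever (7) fails, so our proof covers every case in which their statement is true.

The tools are classical. The acceptance–rejection method is due to von Neumann (1951), and an upper bound by a widened normal curve already appears in display (A.5) of TLW. Our contribution is to read that bound as a sampling envelope, which makes their integral estimates unnecessary. More recently, Dümbgen, Samworth, and Wellner (2021) used one-sided bounds on density ratios to control errors of distributional approximation, and pointed out the connection with rejection sampling. Section 5 compares the arguments.

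## 2. NORMAL APPROXIMATION FOR $\tilde\theta_x$ VIA THE ACCEPTANCE–REJECTION ALGORITHM

Let $A$ be the nonsingular slope matrix in the local linearity condition (A.1), and put

$$L_x(\theta)=n^{1/2}A(\theta-\hat\theta_x),\qquad \langle v\rangle=(1+\|v\|^2)^{1/2}.$$

Because $\langle v\rangle$ is the length of $(1,v')'$, the triangle inequality gives $|\langle u\rangle-\langle v\rangle|\le\|u-v\|$. For most datasets, local linearity supplies a small $\delta\in(0,1)$ such that, on $\Omega_x$,

$$\|S_x-L_x\|\le\delta\langle L_x\rangle,\qquad\text{and hence}\qquad (1-\delta)\langle L_x\rangle\le\langle S_x\rangle. \tag{4}$$

Now propose the normal vector

$$\theta^\circ=\hat\theta_x+n^{-1/2}A^{-1}Z/(1-\delta), \tag{5}$$

and accept it with probability $w(\theta^\circ)$, where

$$w(\theta)=\exp\Big[\tfrac12\big\{(1-\delta)^2\langle L_x(\theta)\rangle^2-\langle S_x(\theta)\rangle^2\big\}\Big]\,I(\theta\in\Omega_x). \tag{6}$$

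By (4), $w\le1$. The first term in the exponent cancels the proposal density, so an accepted proposal has exactly the distribution (3). Moreover, $L_x(\theta^\circ)$ and $S_x(\theta^\circ)$ are both close to $Z$, so the exponent is close to 0.

Rejection is therefore rare, provided that the proposal falls in $\Omega_x$. This is ensured by the coverage condition

$$\Pr\big(\{\theta:\|\theta-\theta_0\|\le Kn^{-1/2}\}\subset\Omega_X\big)\to1\quad\text{for every }K>0. \tag{7}$$

The Appendix gives the complete proof, which follows this outline and does not rely on the sections in between.

## 3. EXAMPLES

Three examples clarify the roles of condition (7) and of the factor $1-\delta$. The first shows when (7) holds, the second shows that it cannot be omitted, and the third shows why the proposal must be widened.

For the first example, let $\Omega_X$ be the Euclidean ball of radius $c_n$ around $\theta_X^\dagger$. Then (7) says that

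$$n^{1/2}\big(c_n-\|\theta_X^\dagger-\theta_0\|\big)\to\infty\quad\text{in probability}.$$

If the pilot is $n^{1/2}$-consistent, this holds for every sequence $c_n$ allowed by TLW. If the pilot is only consistent, it holds when $c_n$ decreases slowly enough.

For the second example, let $\bar X$ be the mean of $n$ independent $\mathrm N(\theta_0,1)$ observations. Take $S_X(\theta)=n^{1/2}(\theta-\bar X)$, $\hat\theta_X=\bar X$, $c_n=n^{-1/4}$, and $\theta_X^\dagger=\bar X+2c_n$. The estimating function is exactly linear and pivotal, and the pilot is consistent. Nevertheless, $S_X(\theta)\ge n^{1/4}$ throughout $\Omega_X$, so both conclusions of the theorem fail. Consistency of the pilot alone is thus insufficient.

For the third example, keep the same data and root, and let $n\ge2$ and $\delta=n^{-1/4}$. Take

$$S_X(\theta)=(1-\delta)n^{1/2}(\theta-\bar X),\qquad \Omega_X=[\bar X-n^{-1/4},\,\bar X+n^{-1/4}].$$

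All conditions of the theorem hold with $A=1$. However, the ratio of (3) to the $\mathrm N(\bar X,1/n)$ density is at least $\exp(n^{1/4}/2)$ times as large at the endpoints of $\Omega_X$ as at its center. A rejection sampler with this unwidened proposal has acceptance probability tending to 0. With proposal (5), $w$ is constant on $\Omega_X$ and equals $\exp(-\delta+\delta^2/2)$, which tends to 1.

## 4. ASSESSING THE ACCURACY OF THE APPROXIMATION THROUGH THE REJECTION PROBABILITY

The construction also yields a finite-sample bound. Fix a dataset $x$ satisfying (4), and let $r_x$ be the probability of rejection. On $\Omega_x$ we also have $\langle S_x\rangle\le(1+\delta)\langle L_x\rangle$, so

$$w\ge\exp(-2\delta\langle L_x\rangle^2)\ge1-2\delta\langle L_x\rangle^2.$$

The law of $\theta^\circ$ is a mixture that gives weight $1-r_x$ to the law of $\tilde\theta_x$. Because $E\langle L_x(\theta^\circ)\rangle^2=1+p/(1-\delta)^2$, it follows that

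$$\sup_B\big|\Pr(\tilde\theta_x\in B)-\Pr(\theta^\circ\in B)\big|\le r_x\le2\delta\Big\{1+\frac{p}{(1-\delta)^2}\Big\}+\Pr(\theta^\circ\notin\Omega_x). \tag{8}$$

Here $B$ ranges over Borel sets, and all probabilities are conditional on $X=x$. The first term on the right measures the nonlinearity of $S_x$, and the second measures the effect of truncation.

## 5. REMARKS

It is useful to list what the coupling removes. The proof of TLW needs upper and lower bounds for two integrals, two changes of variables, and Lipschitz estimates under the integral sign. A dominated convergence proof is shorter. It must still establish pointwise convergence of the rescaled density, produce an integrable dominating function, find the limit of the normalizing constant, and divide by it. It must also accommodate hypotheses that hold only in probability, and then transfer the result from $\tilde\theta_X$ to $S_X(\tilde\theta_X)$. Theorem 4 of Miller (2021) cannot simply be quoted here, because its cubic bound on the remainder excludes step functions.

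In the present proof, the only global fact needed is $w\le1$, which is the triangle inequality. The normalizing constant is absorbed into the acceptance probability. Being a probability, this needs no upper bound, and its convergence to 1 is seen by evaluating $S_X$ at the single point $\theta^\circ$. Limits are passed through expectations only for bounded random variables.

Related ideas occur elsewhere. Bracketing a nonsmooth criterion by quadratic functions is central to Belloni and Chernozhukov (2009) and Spokoiny (2012). Normal proposals centered at the mode are familiar in posterior computation; see, for example, Braun and Damien (2016). Among recent proofs of Bernstein–von Mises theorems, that of Brunel (2026) uses log-concavity, which (3) need not have, and that of Rosa (2026) uses Stein's method. We are not aware of an earlier proof of the TLW theorem by an acceptance–rejection coupling.

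Because $A$ and $\delta$ are unknown in applications, our sampler is a device of proof and does not replace the Metropolis algorithm. Like the original theorem, the result concerns the target distribution near one consistent root. It does not address the mixing of a Markov chain.

## APPENDIX: THEORETICAL JUSTIFICATION

So that (3) defines a conditional distribution, we take $S_x(\theta)$ and $I(\theta\in\Omega_x)$ to be jointly measurable and $\Omega_x$ to have finite positive volume. A statement holds "with probability tending to 1" if it holds on measurable events whose probabilities tend to 1.

**Theorem A.1.** Let $S_X(\theta_0)$ converge in distribution to $Z\sim\mathrm N(0,I_p)$, and let $\hat\theta_X$ satisfy (1). Suppose that there is a fixed nonsingular matrix $A$ such that, for every $\epsilon_n=o_p(1)$,

$$\sup_{\|\theta^{(j)}-\theta_0\|\le\epsilon_n;\ j=1,2}\frac{\|S_X(\theta^{(2)})-S_X(\theta^{(1)})-n^{1/2}A(\theta^{(2)}-\theta^{(1)})\|}{1+n^{1/2}\|\theta^{(2)}-\theta^{(1)}\|}=o_p(1). \tag{A.1}$$

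Suppose also that $\sup_{\theta\in\Omega_X}\|\theta-\theta_0\|=o_p(1)$ and that (7) holds. If $\tilde\theta_X$ has conditional density proportional to (3), then for every bounded Lipschitz function $h:\mathbb R^p\to\mathbb R$,

$$E[h\{S_X(\tilde\theta_X)\}\mid X]-E\{h(Z)\}=o_p(1) \tag{A.2}$$

and

$$E[h\{n^{1/2}(\tilde\theta_X-\hat\theta_X)\}\mid X]-E[h\{n^{1/2}(\hat\theta_X-\theta_0)\}]=o_p(1). \tag{A.3}$$

*Proof.* We drop the subscript $X$, and recall that $L(\theta)=n^{1/2}A(\theta-\hat\theta)$ and $\langle v\rangle=\|(1,v')'\|$. The symbols $o_p$ and $O_p$ refer to the joint law of the data and all auxiliary variables.

*Linearization.* Apply (A.1) with $\theta^{(1)}=\hat\theta$ and $\epsilon_n=\|\hat\theta-\theta_0\|+\sup_{\theta\in\Omega}\|\theta-\theta_0\|$. We have $S(\hat\theta)=o_p(1)$ and $1+n^{1/2}\|\theta-\hat\theta\|\le(1+\|A^{-1}\|)\langle L(\theta)\rangle$. Hence there are constants $\delta_n\in(0,1)$ tending to 0, and events $G_n$ determined by $X$ with $\Pr(G_n)\to1$, on which

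$$\|S-L\|\le\delta_n\langle L\rangle,\quad\text{and so}\quad(1-\delta_n)\langle L\rangle\le\langle S\rangle,\qquad\text{throughout }\Omega\cup\{\theta_0\}. \tag{A.4}$$

At $\theta_0$, the second inequality gives $L(\theta_0)=O_p(1)$, and the first then gives $L(\theta_0)=S(\theta_0)+o_p(1)$. By the symmetry of $Z$,

$$n^{1/2}(\hat\theta-\theta_0)=-A^{-1}L(\theta_0)\ \text{ converges in distribution to }A^{-1}Z. \tag{A.5}$$

*Construction.* Take $X$, $Z$, and a uniform variable $U$ on $(0,1)$ to be independent, and define $\theta^\circ$ by $L(\theta^\circ)=Z/(1-\delta_n)$. Put

$$w(\theta)=\exp\Big[\tfrac12\big\{(1-\delta_n)^2\langle L(\theta)\rangle^2-\langle S(\theta)\rangle^2\big\}\Big]$$

if $G_n$ occurs and $\theta\in\Omega$, and put $w(\theta)=0$ otherwise. By (A.4), $0\le w\le1$. Accept $\theta^\circ$ if $U<w(\theta^\circ)$.

Given $X$, the density of $\theta^\circ$ is proportional to $\exp\{-(1-\delta_n)^2\langle L\rangle^2/2\}$, so its product with $w$ is a constant multiple of (3). An accepted proposal therefore has distribution (3). Set $\tilde\theta=\theta^\circ$ upon acceptance, and otherwise let $\tilde\theta$ be a fresh draw from (3). Then $\tilde\theta$ has the required conditional distribution given $X$. Because (A.2) and (A.3) depend only on that distribution, we may use this version.

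*Acceptance.* By (A.5), $\theta^\circ=\theta_0+O_p(n^{-1/2})$, so (7) gives $\Pr(\theta^\circ\in\Omega)\to1$. By definition $L(\theta^\circ)=Z+o_p(1)$, and then (A.4) gives $S(\theta^\circ)=Z+o_p(1)$. Thus $w(\theta^\circ)\to1$ in probability, and $\Pr(\tilde\theta\ne\theta^\circ)\le E\{1-w(\theta^\circ)\}\to0$. Consequently,

$$S(\tilde\theta)=Z+o_p(1),\qquad n^{1/2}(\tilde\theta-\hat\theta)=A^{-1}Z+o_p(1). \tag{A.6}$$

*Conclusion.* If $Y_n=Y+o_p(1)$ with $Y$ independent of $X$, and $h$ is bounded and Lipschitz, then

$$E\big|E\{h(Y_n)\mid X\}-E\{h(Y)\}\big|\le E|h(Y_n)-h(Y)|\to0.$$

Applied to the first relation in (A.6), this gives (A.2). Applied to the second, and combined with (A.5), it gives (A.3). ∎

The next result is not used in the foregoing proof. It shows that stating (7) loses no generality for the balls and boxes considered by TLW.

**Proposition A.1.** Assume all conditions of Theorem A.1 except (7), and let $\Omega_X$ be convex. If either (A.2) or (A.3) holds for all nonnegative bounded Lipschitz $h$, then (7) holds.

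*Proof.* Relations (A.4) and (A.5) were derived without (7). We first show that either hypothesis implies

$$E[h\{L(\tilde\theta)\}\mid X]=E\{h(Z)\}+o_p(1) \tag{A.7}$$

for all such $h$. Under (A.3), use the test function $v\mapsto h(Av)$ together with (A.5). Under (A.2), taking expectations shows that $S(\tilde\theta)$ converges in distribution and so is $O_p(1)$. Then (A.4) gives $L(\tilde\theta)=S(\tilde\theta)+o_p(1)$, exactly as at $\theta_0$, and (A.7) follows.

Fix $M>0$. For each $s\in\{-1,1\}^p$, let $O_s=\{v:s_jv_j>M\text{ for all }j\}$. Apply (A.7) to a nonzero $h\ge0$ that vanishes outside $O_s$. Because $E\{h(Z)\}>0$, the convex set $L(\Omega)$ meets all $2^p$ sets $O_s$ with probability tending to 1.

When it does, it contains the cube $[-M,M]^p$. Otherwise, some point $u$ of the cube could be separated from it by a vector $e\ne0$ with $e'v\le e'u$ for all $v\in L(\Omega)$. Choose $s$ with $s_je_j=|e_j|$ for all $j$, and take $v\in L(\Omega)\cap O_s$. Then $e'v>M\sum_j|e_j|\ge e'u$, a contradiction.

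Finally, on the ball in (7) we have $\|L(\theta)\|\le\|L(\theta_0)\|+K\|A\|=O_p(1)$. Because $M$ is arbitrary and $L$ is one-to-one, (7) follows. ∎
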